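# The Overshoot of Bernstein Polynomials in Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braess and Sauer observed that the error of the Bernstein polynomials of the entropy function exceeds Voronovskaja's limit near the boundary. We determine how large this overshoot can be for arbitrary functions. For degree $n$ on the $m$-dimensional simplex, the largest ratio of the uniform error to the uniform norm of Voronovskaja's term is $\min\{m^{1/4},n^{1/5}\}$ up to absolute constants. The best approximation order that holds independently of the dimension is therefore $n^{-4/5}$, and the asymptotically best constant is $(8/9)^{1/5}\,\Gamma(3/10)/\sqrt\pi$. For concave functions the ratio is at most 2.

*Key words:* Bernstein polynomials, simplex, Voronovskaja's theorem, saturation, best constants, entropy function

## 1 Introduction

Let $\Delta_m=\{u\in\mathbb R^{m+1}: u_j\ge0,\ \sum_j u_j=1\}$ be the simplex with vertices $e_0,\dots,e_m$. The Bernstein polynomials

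$$B_nf(u):=\sum_{|\alpha|=n}\binom n\alpha u^\alpha f\Big(\frac\alpha n\Big)$$

satisfy Voronovskaja's relation

$$\lim_{n\to\infty}n\{B_nf-f\}(u)=Af(u):=\frac12\sum_{j=0}^m u_j\,\frac{d^2}{dt^2}f\big(u+t(e_j-u)\big)\Big|_{t=0}\tag{1.1}$$

if $f$ is bounded and of class $C^2$ near $u$. For the entropy function $H(u)=-\sum_j u_j\log u_j$ the limit equals $-m/2$ throughout the interior. Braess and Sauer [2] proved that $n\{H-B_nH\}\ge m/2$ wherever all coordinates are at least $15/n$. They also pointed out that, at a distance of order $1/n$ from the boundary, the limit is exceeded by an amount that does not disappear as $n\to\infty$.

We ask how far the error can depart from Voronovskaja's term in general. With $\|\cdot\|$ denoting the uniform norm on $\Delta_m$, set

$$\gamma(m,n):=\sup\big\{n\|f-B_nf\| : f\text{ a polynomial},\ \|Af\|\le1\big\}.\tag{1.2}$$

By density, $\gamma(m,n)$ is also the best constant in $n\|f-B_nf\|\le\gamma\|Af\|$ for $f\in C^2(\Delta_m)$. In one variable the entropy function is extremal, and the overshoot found in [2] means that $\liminf_n\gamma(1,n)>1$. For concave functions the constant is at most 2 in every dimension; see Corollary 3.

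Without concavity the constant is unbounded. We prove that

$$c\min\{m^{1/4},n^{1/5}\}\le\gamma(m,n)\le C\min\{m^{1/4},n^{1/5}\}\qquad\text{for all }m,n\ge1,\tag{1.3}$$

and that

$$\lim_{n\to\infty}n^{-1/5}\sup_m\gamma(m,n)=c_*:=\Big(\frac89\Big)^{1/5}\frac{\Gamma(3/10)}{\sqrt\pi}=1.648\ldots\tag{1.4}$$

Here and below, $c$ and $C$ are positive absolute constants whose values may change.

The lower bound comes from an explicit example. For each large $m$ there is a single continuous function such that $\lim_n n\{f-B_nf\}$ exists and lies in $[0,1]$ at every point, while $n\{f-B_nf\}$ takes a value at most $-cm^{1/4}$ for every $n\ge m^{5/4}$. This happens at a point whose coordinates are all at least $cm^{1/4}/n$. The interior estimate of [2] thus has no analogue for general functions: even the sign of the error can be wrong outside a boundary strip of width $C/n$.

For $m=1$ the error is known to be equivalent to the $K$-functional of $A$; see Knoop and Zhou [7] and Totik [11]. Direct and converse theorems on a simplex of fixed dimension are due to Berens and Xu [1], Ditzian and Zhou [3], who determined the saturation class, and Zhou [13]. We are not aware of an earlier determination of the dependence of (1.2) on the dimension, or of an example showing that it is unbounded.

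Our starting point is the genuine Bernstein–Durrmeyer operator [4,10] and a telescoping identity used in one variable by Parvanov and Popov [8]. When the degree of this operator is made a Poisson variable, the error becomes an integral of differences of convolution powers. Their total variation is estimated in Section 3, and the example is constructed in Section 4. Section 5 contains the proof of (1.4), and Section 6 an application to the bias of plug-in estimates.

## 2 A Representation of the Error

Given $u\in\Delta_m$, let $X_1,X_2,\dots$ be independent random vertices with $\Pr(X_i=e_j)=u_j$. Then $B_nf(u)=\mathbb Ef\big(\frac1n\sum_{i\le n}X_i\big)$. Let $W=(W_1,\dots,W_k)$ be independent of the $X_i$ and have the uniform distribution $\omega_k$ on $\Delta_{k-1}$. For a bounded Borel function $g$, the genuine Bernstein–Durrmeyer operator is

$$U_kg(u):=\mathbb E\,g\Big(\sum_{i=1}^kW_iX_i\Big).\tag{2.1}$$

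It is a contraction with values in the polynomials, and $U_1g$ is the linear interpolant at the vertices. For continuous $g$ we have $U_kg\to g$ uniformly. Like $B_n$ and $A$, the operator $U_k$ maps the space $\Pi_N$ of polynomials of degree at most $N$ into itself [4,10].

We set $w_k:=2/(k(k-1))$ for $k\ge2$. These numbers are the mean holding times of Kingman's coalescent [6]. The following identity is known, cf. [4,8,10]. We include a proof because we need it for Borel functions.

**Lemma 1** *For $k\ge2$ and bounded Borel $g$,*

$$w_kAU_kg=U_{k-1}g-U_kg.\tag{2.2}$$

*On polynomials, every $U_k$ commutes with $A$.*

PROOF. We have $U_kg(u)=G(u,\dots,u)$, where $G$ is the symmetric $k$-linear form with $G(e_{j_1},\dots,e_{j_k})=\mathbb Eg(\sum_i W_ie_{j_i})$. Hence

$$w_kAU_kg(u)=\sum_ju_jG(e_j-u,e_j-u,u,\dots,u)=\sum_ju_jG(e_j,e_j,u,\dots,u)-U_kg(u).$$

The last sum is (2.1) with $k-1$ random vertices and the weights $(W_1+W_2,W_3,\dots,W_k)$. The density of these weights with respect to $\omega_{k-1}$ is $k-1$ times the first coordinate. Since the vertices are exchangeable, this density may be replaced by its average over all permutations, which is 1. This proves (2.2).

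It follows that $U_k=\prod_{i=k+1}^K(I+w_iA)\,U_K$ for $K>k$. On the finite-dimensional space $\Pi_N$ we have $U_K\to I$, so $U_k$ is a limit of polynomials in $A$. $\square$

Let $\mathcal B$ be the space of bounded Borel functions on $\Delta_m$ that vanish at the vertices. With $\pi_\lambda(k):=e^{-\lambda}\lambda^k/k!$ we define

$$Rg:=\sum_{k\ge2}w_kU_kg,\qquad V_\lambda g:=\sum_{k\ge1}\pi_\lambda(k)U_kg.$$

For $g\in\mathcal B$ we have $U_1g=0$. Moreover, $2\lambda^{-2}\pi_\lambda(k)=w_k\pi_\lambda(k-2)$ for $k\ge2$. Therefore

$$Rg=\int_0^\infty\frac2{\lambda^2}V_\lambda g\,d\lambda\qquad\text{for }g\in\mathcal B.$$

The error $(I-B_n)Rg$ is thus $\Phi_{0,\infty}g$, where

$$\Phi_{a,b}\,g:=\int_a^b\frac2{\lambda^2}(I-B_n)V_\lambda g\,d\lambda .\tag{2.3}$$

We write $\|\Phi_{a,b}\|$ for the operator norm on $\mathcal B$. Since $B_n$ and $V_\lambda$ are contractions,

$$\|\Phi_{a,\infty}\|\le4/a.\tag{2.4}$$

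**Proposition 2** *The norm $\|\Phi_{a,b}\|$ is unchanged if only polynomials in $\mathcal B$ are admitted. Moreover,*

$$\gamma(m,n)=n\|\Phi_{0,\infty}\|,$$

*and this number is nondecreasing in $m$.*

PROOF. For fixed $u$, the functional $g\mapsto\Phi_{a,b}g(u)$ is integration against a finite signed measure on $\Delta_m\setminus\{e_0,\dots,e_m\}$. Its norm is determined by the continuous functions in $\mathcal B$, and the polynomials in $\mathcal B$ are dense among these.

If $f$ is a polynomial, then $Af\in\mathcal B$, and Lemma 1 gives

$$f-U_lf=-\sum_{k>l}w_kU_kAf.\tag{2.5}$$

Taking $l=1$ we obtain $f-B_nf=-\Phi_{0,\infty}Af$. Hence $\gamma(m,n)\le n\|\Phi_{0,\infty}\|$.

Conversely, let $g\in\mathcal B$. The polynomials $f_K:=\sum_{k=2}^Kw_kU_kg$ converge uniformly to $Rg$, and (2.2) yields

$$Af_K=-U_Kg.\tag{2.6}$$

Thus $\|Af_K\|\le\|g\|$, and the reverse inequality follows.

Finally, passing from $f$ to the function $f(u_0+u_{m+1},u_1,\dots,u_m)$ on $\Delta_{m+1}$ preserves norms and commutes with $B_n$ and $A$. $\square$

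The representation also explains why the overshoot of the entropy function stays bounded.

**Corollary 3** *If $f\in C^2(\Delta_m)$ is concave, then $0\le n\{f-B_nf\}\le2\|Af\|$. For $m=1$ we have $\gamma(1,n)=2n\|H-B_nH\|$.*

PROOF. Jensen's inequality gives $U_nf\le B_nf\le f$. The identity (2.5) extends to $C^2$ by density, and $\sum_{k>n}w_k=2/n$. This proves the first assertion.

If $m=1$ and $\|Af\|\le1$, then both functions $2H\pm f$ are concave. Hence $|f-B_nf|\le2(H-B_nH)$. On the other hand, $2H$ is the uniform limit as $t\downarrow0$ of the smooth functions $f=-2\sum_j(u_j+t)\log(u_j+t)$, which satisfy $\|Af\|\le1$. $\square$

The advantage of $V_\lambda$ over $U_k$ is its product structure. We extend $g$ to $[0,\infty)^{m+1}$ by $g(y):=g(y/\sum_j y_j)$ and $g(0):=0$. From now on, products and exponentials of measures refer to convolution, and the norm of a measure is its total variation.

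Let $\delta$ be the unit mass at the origin and $\varepsilon$ the standard exponential distribution. Set

$$p_z:=e^{z(\varepsilon-\delta)}=\sum_{k\ge0}\pi_z(k)\,\varepsilon^k.$$

A vector with distribution $\omega_k$ is obtained by normalizing $k$ independent exponential variables. If $k$ is a Poisson variable, the numbers of occurrences of the different vertices are independent Poisson variables. Therefore

$$V_\lambda g(u)=\mathbb E\,g(Y),\qquad Y_0,\dots,Y_m\text{ independent},\quad Y_j\sim p_{\lambda u_j}.\tag{2.7}$$

## 3 Upper Estimate

In this section we prove the right-hand inequality in (1.3).

**Theorem 4** *For all $m,n\ge1$ we have $\gamma(m,n)\le C\min\{m^{1/4},n^{1/5}\}$.*

We need an inequality of Bernstein type for the operators

$$D_rh(u):=\sum_{j=0}^mu_j\frac{d^r}{dt^r}h\big(u+t(e_j-u)\big)\Big|_{t=0}.$$

Note that $D_1=0$ and $D_2=2A$. The contributions of different coordinates turn out to be orthogonal, so that only the square root of the dimension appears. The use of signed convolution factors follows the literature on Poisson approximation; cf. Roos [9].

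**Lemma 5** *Let $g$ be a polynomial with $\|g\|\le1$, let $\lambda\ge1$, and put $\mu:=\min\{m,\lambda\}$. Then*

$$\|D_rV_\lambda g\|\le C^r\sqrt{r!}\;\lambda^{r-1}\sqrt\mu\qquad\text{for }r\ge2,\tag{3.1}$$

$$\|A^2V_\lambda g\|\le C\lambda^3.\tag{3.2}$$

PROOF. Fix $u$. Let $d_j$ be the measure $\varepsilon-\delta$ placed on the $j$-th coordinate axis, and put $d:=\sum_j u_jd_j$. By (2.7), $V_\lambda g(u)$ is the integral of $g$ against $e^{\lambda d}$. Hence $D_rV_\lambda g(u)$ is its integral against

$$\lambda^r\sum_ju_j(d_j-d)^re^{\lambda d}
=\lambda^r\sum_{s=0}^r\binom rs\Big[(-d)^{r-s}e^{\lambda d/2}\Big]\Big[\sum_ju_jd_j^s\,e^{\lambda d/2}\Big].\tag{3.3}$$

Differentiating the identity $\sum_k\pi_{z+s}(k)\pi_{z+t}(k)/\pi_z(k)=e^{st/z}$ gives

$$\sum_k\frac{(\partial_z^q\pi_z(k))^2}{\pi_z(k)}=\frac{q!}{z^q}.\tag{3.4}$$

Now $d+\delta$ is a probability measure, and $d^qe^{zd}=\sum_k\partial_z^q\pi_z(k)(d+\delta)^k$. The Cauchy–Schwarz inequality therefore yields

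$$\|d^qe^{zd}\|\le\sqrt{q!}\,z^{-q/2}.\tag{3.5}$$

In particular, the terms with $s=0,1$ in (3.3) have total norm at most $(r+1)\sqrt{r!}\,\lambda^{r/2}$, and $\lambda^{r/2}\le\lambda^{r-1}$.

Let $s\ge2$ and $z>0$. Denote by $\varphi_{s,z}$ the density of $(\varepsilon-\delta)^sp_z$ with respect to $p_z$. It has mean zero, and we claim that

$$z^2\int\varphi_{s,z}^2\,dp_z\le C^ss!\,\min\{1,z\}.\tag{3.6}$$

We have $(\varepsilon-\delta)^sp_z=\sum_k\partial_z^s\pi_z(k)\varepsilon^k$. The Cauchy–Schwarz inequality, applied pointwise to the densities, and (3.4) bound the integral in (3.6) by $s!/z^s$. This settles the case $z\ge1$.

For $z\le1$ we use $p_z\ge e^{-z}(\delta+z\varepsilon)$. If $k\ge1$, the density of $\varepsilon^k$ with respect to $\varepsilon$ is $y^{k-1}/(k-1)!$, whose second moment is $\binom{2k-2}{k-1}\le4^k$. Thus for every $k\ge0$ the density of $\varepsilon^k$ with respect to $p_z$ has norm at most $2^k(e/z)^{1/2}$ in $L_2(p_z)$. Write $(t-1)^se^{zt}=\sum_k a_kt^k$. Then

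$$(\varepsilon-\delta)^sp_z=e^{-z}\sum_k a_k\varepsilon^k,\qquad\sum_k|a_k|2^k\le3^se^2,$$

and (3.6) follows from the triangle inequality.

Put $z_j:=\lambda u_j/2$. The second bracket in (3.3) has the density

$$\frac2\lambda\sum_{j:\,z_j>0}z_j\varphi_{s,z_j}(y_j)$$

with respect to the product measure $e^{\lambda d/2}=\bigotimes_jp_{z_j}$. The summands are independent and have mean zero. Since $\sum_j\min\{1,z_j\}\le2\mu$, the bound (3.6) shows that this bracket has norm at most $C^s\sqrt{s!}\sqrt\mu/\lambda$. The first bracket has norm at most $C^{r-s}\sqrt{(r-s)!}$ by (3.5). Summation over $s$ proves (3.1).

For (3.2) we note that, by (2.2), $A$ transforms $\sum_{k\ge1}\pi_\lambda(k)\phi(k)U_kg$ into a series of the same form, with $\phi(k)$ replaced by

$$\frac k2\big[\lambda\phi(k+1)-(k-1)\phi(k)\big].$$

Starting from $\phi=1$ we obtain first $k(\lambda-k+1)/2$, and then

$$\frac k4\big[\lambda(\lambda-2k)+k(\lambda-k+1)^2\big].$$

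The modulus of this expression has mean at most $C\lambda^3$ under $\pi_\lambda$. $\square$

Next we compare $B_n$ with the semigroup $P_t:=e^{tA}$ on polynomials. On $\Pi_N$ we have $B_l=I+A/l+o(1/l)$, and therefore $P_t=\lim_lB_l^{\lfloor lt\rfloor}$; cf. [5]. Thus $P_t$ is a contraction for $t\ge0$. By Lemma 1 it commutes with $V_\lambda$.

**Lemma 6** *Let $g$ be a polynomial with $\|g\|\le1$. Then*

$$\|(B_n-P_{1/n})V_\lambda g\|\le\frac{2\lambda^2}n\qquad\text{for }\lambda>0,\tag{3.7}$$

$$\|(B_n-P_{1/n})V_\lambda g\|\le C\,\frac{\lambda^2}{n^2}\sqrt{\min\{m,\lambda\}}\qquad\text{for }1\le\lambda\le n.\tag{3.8}$$

PROOF. The value $B_nU_kg(u)$ is given by (2.1) with the $k$ vertices drawn with replacement from $X_1,\dots,X_n$. An index is repeated with probability at most $k(k-1)/(2n)$. Hence $\|(B_n-I)U_kg\|\le k(k-1)/n$. By (2.2) we also have

$$\|(P_{1/n}-I)U_kg\|\le\frac1n\|AU_kg\|\le\frac{k(k-1)}n.$$

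Averaging over $k$ gives (3.7).

Deleting a randomly chosen member of a sample of size $l+1$ leaves a sample of size $l$. For a polynomial $h$ this means that $B_lh=B_{l+1}J_lh$, where

$$J_lh(v):=\sum_jv_j\,h\Big(v-\frac{e_j-v}l\Big)=h(v)+\frac{Ah(v)}{l^2}+\sum_{r\ge3}\frac{(-1)^r}{l^r\,r!}D_rh(v).$$

For $l\ge n$ set

$$h_l:=P_{1/n-1/l}V_\lambda g=V_\lambda P_{1/n-1/l}\,g.$$

Lemma 5 applies to each $h_l$. With $\tau:=1/(l(l+1))$ we have $h_{l+1}=P_\tau h_l$, and therefore

$$\|h_{l+1}-h_l-\tau Ah_l\|\le\tfrac12\tau^2\|A^2h_l\|.$$

Since $|l^{-2}-\tau|\le l^{-3}$ and $1\le\lambda\le l$, it follows that

$$\begin{aligned}
\|B_lh_l-B_{l+1}h_{l+1}\|&\le\|J_lh_l-h_{l+1}\|\\
&\le\frac{\|Ah_l\|}{l^3}+\frac{\|A^2h_l\|}{l^4}+\sum_{r\ge3}\frac{C^r\lambda^{r-1}\sqrt\mu}{l^r\sqrt{r!}}
\le C\,\frac{\lambda^2\sqrt\mu}{l^3}.
\end{aligned}$$

We sum over $l\ge n$. Since $B_nh_n=B_nV_\lambda g$ and $B_lh_l\to P_{1/n}V_\lambda g$, this proves (3.8). $\square$

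**Proposition 7** *For $1\le a\le n$,*

$$\|\Phi_{0,a}\|\le\frac5n+C\,\frac{a}{n^2}\sqrt{\min\{m,a\}}.$$

PROOF. By Proposition 2 it suffices to consider a polynomial $g\in\mathcal B$ with $\|g\|\le1$. Put

$$h:=\int_0^a\frac2{\lambda^2}V_\lambda g\,d\lambda=\sum_{k\ge2}t_kw_kU_kg,$$

where

$$t_k:=\int_0^a\pi_\lambda(k-2)\,d\lambda=\sum_{i\ge k-1}\pi_a(i).$$

The numbers $t_k\le1$ decrease to zero. By (2.2),

$$Ah=-\sum_{k\ge2}(t_k-t_{k+1})U_kg,$$

so that $\|Ah\|\le1$. Now

$$\Phi_{0,a}g=(I-P_{1/n})h+\int_0^a\frac2{\lambda^2}(P_{1/n}-B_n)V_\lambda g\,d\lambda.$$

The first term has norm at most $1/n$. We estimate the integral by (3.7) on $(0,1)$ and by (3.8) on $[1,a]$. $\square$

PROOF OF THEOREM 4. Let $T:=\min\{m^{1/4},n^{1/5}\}$ and $a:=n/T$. Then $1\le a\le n$ and $\min\{m,a\}\le T^4$. Propositions 2 and 7, together with (2.4), give $\gamma(m,n)\le5+CT+4T$. $\square$

We remark that the estimate covers the whole saturation class. It clearly extends to uniform limits of polynomials $f_k$ with $\|Af_k\|\le M$. Suppose, conversely, that $f$ is continuous and $\|f-B_lf\|\le M/l$ for all large $l$. After extending $P_t$ by continuity we obtain $\|P_tf-f\|\le Mt$, hence $\|(P_t-I)U_kf\|\le Mt$, and finally $\|AU_kf\|\le M$. So $f=\lim_k U_kf$ is a limit of this kind.

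## 4 Behavior near a Vertex

We now construct the example which shows that Theorem 4 is sharp.

**Theorem 8** *There are absolute constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ there is a $g\in\mathcal B$ with $0\le g\le1$ such that the continuous function $f:=Rg$ satisfies*

$$\lim_{n\to\infty}n\{f-B_nf\}(u)=g(u)\qquad\text{for all }u\in\Delta_m,\tag{4.1}$$

*while for every $n\ge m^{5/4}$ there is a point $u$ with $\min_ju_j\ge cm^{1/4}/n$ and*

$$n\{f-B_nf\}(u)\le-c\,m^{1/4}.\tag{4.2}$$

The construction uses a combination of moments that is unchanged by the randomization in (2.7). For $s_1>0$ let

$$\Theta(s_1,s_2,s_3):=\frac{3s_2^2-2s_1s_3}{s_1^4}-1.$$

For a random variable $\zeta\ge0$ with positive mean we write $\Theta[\zeta]:=\Theta(\mathbb E\zeta,\mathbb E\zeta^2,\mathbb E\zeta^3)$. This number does not change when $\zeta$ is multiplied by a positive constant, and it vanishes when $\zeta$ is constant.

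The first three moments of $p_z$ are $z$, $z^2+2z$ and $z^3+6z^2+6z$. Since

$$3(s_2+2s_1)^2-2s_1(s_3+6s_2+6s_1)=3s_2^2-2s_1s_3,$$

we have

$$\Theta[Y]=\Theta[\zeta]\qquad\text{if }Y\text{ has the conditional distribution }p_\zeta\text{ given }\zeta.\tag{4.3}$$

A binomial variable $\beta$ with parameters $n,x$ and mean $T=nx$ has the moments

$$T,\qquad T^2+T(1-x),\qquad T^3+3T^2(1-x)+T(1-x)(1-2x).$$

Substitution gives

$$\Theta[\beta]=\frac{1-x^2}{T^2}.\tag{4.4}$$

Averages over $m$ coordinates fluctuate by $O(m^{-1/2})$. They can therefore distinguish (4.4) from zero when $T$ is a small multiple of $m^{1/4}$.

PROOF OF THEOREM 8. Let $T:=\eta m^{1/4}$, where the absolute constant $\eta\in(0,\frac12]$ will be fixed below. The constants $C$ in this proof do not depend on $\eta$. We take $m$ so large that $T\ge2$. For $y\in[0,\infty)^{m+1}$ put

$$s_r(y):=\frac1m\sum_{j=1}^my_j^r,\qquad s:=(s_1,s_2,s_3),\qquad S(y):=\#\{1\le j\le m:y_j>0\}.$$

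Choose a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$, and define

$$g(y):=\begin{cases}\chi\big(T^2\,\Theta(s(y))\big)&\text{if }S(y)\ge m/2,\\0&\text{otherwise.}\end{cases}\tag{4.5}$$

This function is homogeneous of degree zero and does not depend on $n$. It belongs to $\mathcal B$, and its restriction to the relative interior of each face of $\Delta_m$ is smooth.

*The pointwise limit.* Let $F$ be the relative interior of a face of positive dimension. For $u\in F$ the random point in (2.1) lies in $\overline F$ and tends to $u$ in probability. Thus $U_Kg\to g$ pointwise and boundedly on $F$. By (2.6), the equation $Af=-g$ holds on $F$ in the sense of distributions.

The operator $A$ is tangential to $F$, and it is elliptic there with smooth coefficients. By interior regularity, $f$ is smooth on $F$. Since $B_nf(u)$ involves only values on $\overline F$, Voronovskaja's relation on the simplex $\overline F$ gives (4.1). At the vertices both sides of (4.1) vanish.

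*The error for a given degree.* Let $n\ge m^{5/4}$ and

$$x:=T/n,\qquad u:=(1-mx,x,\dots,x).$$

Then $mx\le\eta\le\frac12$, so that $u\in\Delta_m$ and $\min_j u_j=x$. The substitution $z=\lambda x$ in (2.3) yields

$$n\{f-B_nf\}(u)=2T\int_0^\infty\frac{a(z)-b(z)}{z^2}\,dz,\tag{4.6}$$

where

$$a(z):=V_{z/x}\,g(u),\qquad b(z):=B_nV_{z/x}\,g(u).$$

Both numbers lie in $[0,1]$. By (2.7) they have the form $\mathbb Eg(Y)$, where $Y_1,\dots,Y_m$ are conditionally independent with distributions $p_{\zeta_j}$. For $a(z)$ we have $\zeta_j=z$. For $b(z)$ we have $\zeta_j=z\alpha_j/T$, where $\alpha$ is multinomial with parameters $n,u$. By (4.3) and (4.4),

$$T^2\,\Theta(\mathbb Es(Y))=\begin{cases}0&\text{in the case of }a(z),\\1-x^2\ge\frac34&\text{in the case of }b(z).\end{cases}\tag{4.7}$$

Let $\frac1{100}\le z\le100$. Since $T\ge2$, the first six moments of $\zeta_j$, and hence those of $Y_j$, are bounded by absolute constants.

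For $i\ne j$ the conditional distribution of $\alpha_j$ given $\alpha_i$ is binomial with $n-\alpha_i$ trials, so it decreases stochastically as $\alpha_i$ grows. Nondecreasing functions of $\alpha_i$ and of $\alpha_j$ therefore have nonpositive covariance. Conditioning on $\alpha$, we see that $Y_i^r$ and $Y_j^r$ have nonpositive covariance. The same holds for the indicators of $Y_i>0$ and $Y_j>0$. In both cases we obtain

$$\operatorname{Var}s_r(Y)\le C/m\quad(r=1,2,3),\qquad\operatorname{Var}S(Y)\le m/4.$$

The vector $\mathbb Es(Y)$ lies in a fixed compact subset of $\{s_1>0\}$, and $\Theta$ is Lipschitz continuous on a neighborhood of this set. Chebyshev's inequality shows that

$$s_1(Y)>0\quad\text{and}\quad T^2\,|\Theta(s(Y))-\Theta(\mathbb Es(Y))|<\tfrac14$$

except on an event of probability at most $CT^4/m=C\eta^4$. In view of (4.5) and (4.7),

$$a(z)\le C\eta^4\qquad\text{for }\tfrac1{100}\le z\le100.\tag{4.8}$$

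In the case of $b(z)$ with $z\ge1$ we have

$$\Pr(Y_j=0)=\big(1-x(1-e^{-z/T})\big)^n\le\exp\big(-T(1-e^{-1/T})\big)\le\exp\big(-2(1-e^{-1/2})\big)<0.46.$$

Hence $\Pr(S(Y)<m/2)\le C/m$, and

$$b(z)\ge1-C\eta^4-C/m\qquad\text{for }1\le z\le2.\tag{4.9}$$

Finally, in the case of $a(z)$ we have for all $z>0$

$$a(z)\le\Pr(S\ge m/2)\le\frac{\mathbb E\,S(S-1)}{\frac m2(\frac m2-1)}\le\frac{4(m-1)}{m-2}\,z^2\le6z^2.\tag{4.10}$$

We use (4.10) for $z<\frac1{100}$, the bound $a\le1$ for $z>100$, and (4.8) in between. Together with (4.9) this gives

$$\int_0^\infty\frac{a(z)}{z^2}\,dz\le\frac7{100}+C\eta^4,\qquad\int_0^\infty\frac{b(z)}{z^2}\,dz\ge\frac12-C\eta^4-\frac Cm.$$

We first choose $\eta$ small and then $m_0$ large. The integral in (4.6) is then at most $-\frac14$, and (4.2) follows with $c=\eta/2$. $\square$

**Corollary 9** *The two-sided estimate (1.3) holds for all $m,n\ge1$.*

PROOF. The upper bound is Theorem 4. Let $M:=\min\{m,\lfloor n^{4/5}\rfloor\}$. If $M\ge m_0$, then Proposition 2 and Theorem 8 give

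$$\gamma(m,n)\ge\gamma(M,n)\ge cM^{1/4}.$$

If $M<m_0$, it suffices to know that $\gamma(m,n)\ge1$. This holds because $n\{B_nf-f\}=Af$ for quadratic polynomials. $\square$

## 5 Unrestricted Number of Variables

When the dimension is large, the random vertices in (2.1) are distinct with high probability. The weights can then be recovered from the random point, and the norm of the error functional can be computed asymptotically.

**Theorem 10** *As $n\to\infty$ we have $n^{-1/5}\gamma(m,n)\to c_*$ uniformly for $m\ge n^2$. In particular, (1.4) holds.*

The second assertion follows from the first by the monotonicity in $m$.

Conditioned on being positive, a variable with distribution $p_\theta$ has a density proportional to

$$e^{-y}\psi(\theta y),\qquad\psi(t):=\sum_{i\ge0}\frac{t^i}{i!\,(i+1)!}.\tag{5.1}$$

Take $k$ independent variables with this density and divide them by their sum. We denote the resulting distribution on $\Delta_{k-1}$ by $\omega_{k,\theta}$. It will be compared with $\omega_k$ by Le Cam's method of expanding likelihood ratios; cf. [12, Chapters 6 and 7]. Let $Z$ be a standard normal variable.

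**Lemma 11** *Let $k\to\infty$, and let $\theta$ and $\theta'$ vary in such a way that $\theta^2\sqrt k/12$ and $\theta'^2\sqrt k/12$ both tend to $\sigma\in(0,\infty)$. Then*

$$\|\omega_{k,\theta}-\omega_k\|\to2\Pr(|Z|\le\sigma/2)\qquad\text{and}\qquad\|\omega_{k,\theta}-\omega_{k,\theta'}\|\to0.$$

PROOF. From the power series and the bound $0\le\log\psi(t)\le t$ we obtain

$$\log\psi(t)=\frac t2-\frac{t^2}{24}+O(t^3)\qquad\text{uniformly for }t\ge0.$$

The distribution $\omega_{k,\theta}$ is not affected if all $k$ variables are multiplied by $a:=1-\theta/2+\theta^2/6$. After this multiplication, their density with respect to $\varepsilon$ is proportional to $e^{\phi}$, where

$$\phi(y)=(1-1/a)\,y+\log\psi(\theta y/a)+\text{const}.$$

We choose the constant so that $\int\phi\,d\varepsilon=0$. Since $(1-\theta/2)/a=1-\theta^2/(6a)$, we get

$$\phi(y)=-\frac{\theta^2}{12}\,Q(y)+O\big(\theta^3(1+y^3)\big),\qquad Q(y):=\frac{y^2-4y+2}2.\tag{5.2}$$

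The Laguerre polynomial $Q$ has mean 0 and variance 1 under $\varepsilon$. The remainder in (5.2) therefore has mean 0 and variance $O(\theta^6)$. For small $\theta$ we also have $\phi(y)\le1+y/2$, so Taylor's formula gives

$$\int e^\phi\,d\varepsilon=1+\frac{\theta^4}{288}+O(\theta^5).$$

Let $y_1,\dots,y_k$ be independent with distribution $\varepsilon$, and put $Z_k:=k^{-1/2}\sum_i Q(y_i)$. Since $k\theta^4\to144\sigma^2$, the likelihood ratio

$$L:=\prod_{i=1}^k\frac{e^{\phi(y_i)}}{\int e^\phi\,d\varepsilon}$$

satisfies

$$\log L+\sigma Z_k+\sigma^2/2\to0\quad\text{in probability.}\tag{5.3}$$

Thus $L$ converges in distribution to $L_\infty:=e^{-\sigma Z-\sigma^2/2}$. These variables are nonnegative and $\mathbb EL=\mathbb EL_\infty=1$, so the ratios $L$ are uniformly integrable.

The same statements hold for the ratio $L'$ that belongs to $\theta'$. By (5.3) we have $L-L'\to0$ in probability, and therefore

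$$\|\omega_{k,\theta}-\omega_{k,\theta'}\|\le\mathbb E|L-L'|\to0.$$

Likewise,

$$\|\omega_{k,\theta}-\omega_k\|\le\mathbb E|L-1|\to\mathbb E|L_\infty-1|=2\Pr(|Z|\le\sigma/2).$$

For the reverse inequality put $W_i:=y_i/\sum_ly_l$ and

$$\widetilde Z_k:=\frac{\sqrt k}2\Big(k\sum_iW_i^2-2\Big).$$

The quantity $k\sum_i W_i^2$ is the second sample moment of the $y_i$ divided by the square of the first. Linearizing this quotient at the moments $2$ and $1$ shows that $\widetilde Z_k-Z_k\to0$ in probability. Since $\widetilde Z_k$ depends only on $W$,

$$\|\omega_{k,\theta}-\omega_k\|\ge\mathbb E\big[(L-1)\operatorname{sign}(-\widetilde Z_k-\sigma/2)\big]\to\mathbb E|L_\infty-1|.\qquad\square$$

PROOF OF THEOREM 10. Put $\Lambda:=n^{4/5}$, fix $\rho\in(0,1)$, and let $\Phi:=\Phi_{\rho\Lambda,\Lambda/\rho}$. Since $\Lambda^{5/2}=n^2$, Propositions 2 and 7 and (2.4) give

$$\big|n^{-1/5}\gamma(m,n)-\Lambda\|\Phi\|\big|\le C\rho+5n^{-1/5}\tag{5.4}$$

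for all $m$, as soon as $\rho\Lambda\ge1$.

*Reduction to the weights.* Let $g\in\mathcal B$. For $W\in\Delta_{k-1}$ set

$$G_k(W):=\mathbb E\,g\Big(\sum_{i\le k}W_iX_i\Big),$$

where the expectation is over the vertices only. Then $G_1=0$ and $U_kg(u)=\int G_k\,d\omega_k$.

By (2.7) we have

$$B_nV_\lambda g(u)=\mathbb E\,g\Big(\sum_{i\le n}\xi_iX_i\Big),$$

where the $\xi_i$ have the distribution $p_{\lambda/n}$ and all variables are independent. Exactly $k$ of the $\xi_i$ are positive with probability

$$b_\lambda(k):=\binom nk(1-e^{-\lambda/n})^ke^{-(n-k)\lambda/n}.$$

In that event their normalized values have the distribution $\omega_{k,\lambda/n}$. Consequently,

$$\Phi g(u)=\sum_{k\ge2}\int G_k\,d\kappa_k,\qquad
\kappa_k:=\int_{\rho\Lambda}^{\Lambda/\rho}\frac2{\lambda^2}\Big[\pi_\lambda(k)\,\omega_k-b_\lambda(k)\,\omega_{k,\lambda/n}\Big]d\lambda.\tag{5.5}$$

The measures $\kappa_k$ depend neither on $m$ nor on $u$, and $\|\Phi\|\le\sum_{k\ge2}\|\kappa_k\|$.

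Each $\kappa_k$ has a symmetric density. At a point of $\Delta_m$ with exactly $k\ge2$ positive coordinates, define $g$ to be the sign of this density at those coordinates. Let $u$ be the barycenter. Two of the vertices $X_1,\dots,X_k$ coincide with probability at most $k^2/(2m)$. Hence, almost everywhere, $G_k$ differs from the sign of the density by at most $k^2/m$.

The second moments of $\pi_\lambda$ and $b_\lambda$ are at most $\lambda^2+\lambda$, so $\sum_k k^2\|\kappa_k\|\le C\Lambda/\rho$. For $m\ge n^2$ we conclude that

$$0\le\sum_{k\ge2}\|\kappa_k\|-\|\Phi\|\le\frac{C\Lambda}{\rho n^2}=o(1/\Lambda).\tag{5.6}$$

*The limit of the sum.* Let $k/\Lambda\to s\in(\rho,1/\rho)$. The measure $\pi_\lambda(k)\,d\lambda$ is the gamma distribution with parameter $k+1$. Under the substitution $t=1-e^{-\lambda/n}$, the measure $b_\lambda(k)\,d\lambda$ becomes the beta distribution with parameters $k+1$ and $n-k+1$, multiplied by the factor $n/((n+1)(1-t))$. This factor tends to 1 uniformly on the range of integration in (5.5).

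By Chebyshev's inequality, the restrictions of both measures to that range, written in the variable $\lambda/\Lambda$, converge weakly to the unit mass at $s$. If $\lambda/\Lambda\to s$ and $\theta=\lambda/n$, then

$$\frac{\theta^2\sqrt k}{12}\to\frac{s^{5/2}}{12}.$$

By the second assertion of Lemma 11 we may replace $\omega_{k,\lambda/n}$ in (5.5) by $\omega_{k,k/n}$, with an error of norm $o(\Lambda^{-2})$. The first assertion then gives

$$\Lambda^2\|\kappa_k\|\to\frac4{s^2}\Pr\Big(|Z|\le\frac{s^{5/2}}{24}\Big).$$

The left-hand side is bounded by $C/\rho^2$ for all $k$ when $n$ is large.

For fixed $\lambda/\Lambda\in(\rho,1/\rho)$, both $\pi_\lambda$ and $b_\lambda$ give probability $o(1)$ to the indices outside $[\rho\Lambda,\Lambda/\rho]$. By dominated convergence these indices contribute $o(1/\Lambda)$ to $\sum_k\|\kappa_k\|$. A second application of dominated convergence yields

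$$\Lambda\sum_{k\ge2}\|\kappa_k\|\to\int_\rho^{1/\rho}\frac4{s^2}\Pr\Big(|Z|\le\frac{s^{5/2}}{24}\Big)ds.$$

We combine this with (5.4) and (5.6) and let $\rho\to0$. By Fubini's theorem the limit is

$$4\,\mathbb E\,(24|Z|)^{-2/5}=4\cdot24^{-2/5}\cdot2^{-1/5}\,\frac{\Gamma(3/10)}{\sqrt\pi}=c_*.\qquad\square$$

## 6 An Application to Plug-in Estimates

Consider a source with $m+1$ symbols and unknown probabilities $u$, and let $\alpha$ be the vector of counts in a sample of length $n$. The plug-in estimate $f(\alpha/n)$ of $f(u)$ has the bias $B_nf(u)-f(u)$. It is customary to approximate this bias by $Af(u)/n$ and to correct for it by using $(f-Af/n)(\alpha/n)$. For the entropy function this is the Miller–Madow correction.

**Corollary 12** *Over all $f\in C^2(\Delta_m)$ with $\|Af\|\le1$ and all $u\in\Delta_m$, the supremum of the absolute bias of the plug-in estimate is*

$$\min\{m^{1/4}n^{-1},\,n^{-4/5}\}$$

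*up to absolute constants. For the corrected estimate the supremum differs from the uncorrected one by at most $1/n$. If the supremum is also taken over $m$, it equals $(c_*+o(1))\,n^{-4/5}$ for both estimates.*

PROOF. For the plug-in estimate the supremum is $\gamma(m,n)/n$. The correction changes the bias by $B_nAf/n$, which has norm at most $1/n$. The assertions now follow from Corollary 9 and Theorem 10. $\square$

A bias of at most $b\le1$ is therefore guaranteed for this class from a sample size of order $\min\{m^{1/4}b^{-1},\,b^{-5/4}\}$ onwards, and no smaller order suffices. For concave functionals in the class, Corollary 3 shows that $2/b$ observations suffice for every alphabet.
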